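# Solution sets of metrically subregular smooth-convex systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which closed sets are, locally, solution sets of metrically subregular mixed smooth-convex systems $0\in g(x)-F(x)$ with $g$ of class $C^1$, and how the answer depends on the range space. We first show that every infinite dimensional Banach space contains one closed convex set $C$ such that, for all $n$, the local solution sets of the metrically subregular systems $0\in g(x)-C$ on $\mathbb R^n$ are exactly the subsmooth sets. For subsets of $\ell_2$ the range space matters. All locally uniformly subsmooth sets are obtained with values in $L_1$. All sets with a given modulus of subsmoothness are obtained with values in $L_p$, $1<p<\infty$, if and only if this modulus satisfies the Dini condition. Some uniformly subsmooth sets cannot be obtained with values in any superreflexive space.

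**Key Words.** Metric subregularity, Error bound, Subsmooth set, Dini condition, Superreflexive space.

**AMS subject classifications.** 49J52, 49J53, 46B20, 90C31

## 1 Introduction

Let $G:X\rightrightarrows Y$ be a multifunction between real Banach spaces, with $0\in G(\bar x)$. One calls $G$ *metrically subregular* at $(\bar x,0)$ when, for some $\tau>0$,
$$d(x,G^{-1}(0))\le\tau\,d(0,G(x))\quad\text{for all $x$ near }\bar x.\tag{1}$$
Gfrerer [8] gave first and second order conditions for (1), in particular for systems
$$0\in g(x)-C,\tag{2}$$
with $g$ of class $C^1$ and $C$ closed and convex. Ngai and Tinh [14] treated the *mixed smooth-convex systems*
$$0\in g(x)-F(x),\tag{3}$$
where $F$ has a closed convex graph, and characterized their metric subregularity by a strict limit critical set. See [13] for the calculus available under (1), and [18] for recent dual characterizations in a composite setting.

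These works start from a given system. We consider the inverse question. *Given a Banach space $Y$, which closed sets are, near a given point, the solution set of a metrically subregular system (3) with values in $Y$?* Without (1) the question is empty, since any closed subset of $\mathbb R^n$ is the zero set of a smooth function. The form (3) suits the question because all linear and convex data can be put into $F$. Thus $Y$ only has to carry the nonconvexity of the set.

A necessary condition, essentially known, is subsmoothness in the sense of Aussel, Daniilidis and Thibault [2]; see also [19], and [12] for further geometric properties of such feasible regions. Two partial converses are classical. Prox-regular sets are convexified by the single function $\|x\|^2$ (compare [16, Theorem 10.33]). By Spingarn's theorem [17], a subsmooth Lipschitz epigraph in $\mathbb R^n$ is locally given by a compact family of $C^1$ inequalities, that is, by a system with values in a space of continuous functions. We know of no earlier converse for general subsmooth sets in a prescribed space, such as a Hilbert space.

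Our first result, Theorem 5, answers the question for $X=\mathbb R^n$ and every infinite dimensional $Y$. Subsmoothness is then sufficient, with no condition on its modulus or on the geometry of $Y$. Moreover, one may use the form (2), with a set $C$ that depends only on $Y$. The main step is Lemma 7, proved by induction on the approximate dimension of the set of normals.

Our second result, Theorem 11, concerns uniformly subsmooth subsets of $X=\ell_2$. The space $L_1$ serves for all of them. For $\ell_2$ and $L_p$, $1<p<\infty$, the exact threshold is the Dini condition on the modulus. An explicit family of these sets also characterizes the superreflexivity of $Y$.

## 2 Subregular descriptions and subsmooth sets

From now on $X$ is $\mathbb R^n$ or $\ell_2$, the set $S\subseteq X$ is closed, and $\bar x\in S$. Balls $B(x,r)$ are closed. For a differentiable mapping $g$ we write
$$R_g(x,x'):=g(x')-g(x)-Dg(x)(x'-x).$$

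**Definition 1** *A* description *of $S$ at $\bar x$ in a Banach space $Y$ consists of a $Y$-valued mapping $g$ of class $C^1$ near $\bar x$ and a multifunction $F:X\rightrightarrows Y$ with closed convex graph such that, for some $\tau>0$ and some ball $U$ centered at $\bar x$,*
$$g(x)\in F(x)\quad(x\in S\cap U),\qquad d(x,S)\le\tau\,d(g(x),F(x))\quad(x\in U).\tag{4}$$

Equivalently, $g-F$ is metrically subregular at $(\bar x,0)$ and its solution set agrees with $S$ near $\bar x$. A description in $Y$ gives one in every space containing an isomorphic copy of $Y$.

A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$. Every bounded nonnegative function that tends to $0$ at $0$ is majorized by a multiple of a modulus. We call $(x,p)$ a *normal pair* if $x\in S$, $\|p\|=1$ and $d(x+rp,S)=r$ for some $r>0$.

**Definition 2** *The set $S$ is* $\omega$-subsmooth *around $\bar x$ if there are $c>0$ and a neighborhood $U$ of $\bar x$ such that*
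$$\langle p,x'-x\rangle\le c\,\omega(\|x'-x\|)\,\|x'-x\|\tag{5}$$
*for all normal pairs $(x,p)$ with $x\in U$ and all $x'\in S\cap U$. It is* uniformly subsmooth *around $\bar x$ if this holds for some modulus $\omega$.*

In $\mathbb R^n$, uniform subsmoothness around $\bar x$ is the same as subsmoothness in the sense of [2] at all points of $S$ near $\bar x$. Indeed, (5) passes to limiting normals, so the limiting, Fréchet and Clarke normal cones coincide. The converse follows by compactness.

**Proposition 3** *Suppose that (4) holds. If $\mu$ is a probability measure with compact support in $S\cap U$ and barycenter $b$, then*
$$d(b,S)\le\tau\Big\|\int g\,d\mu-g(b)\Big\|.\tag{6}$$
*For each normal pair $(x,p)$ with $x\in U$, one has*
$$\langle p,x'-x\rangle\le\tau\|R_g(x,x')\|\quad(x'\in S\cap U).\tag{7}$$
*In particular, $S$ is uniformly subsmooth around $\bar x$ if $Dg$ is uniformly continuous near $\bar x$.*

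*Proof.* The point $(b,\int g\,d\mu)$ belongs to the closed convex set $\operatorname{gph}F$, so (4) gives (6). Put $v=x'-x$, and let $r$ be as in the definition of a normal pair. As $t\downarrow0$,
$$d(x+tv,S)\ge r-\|rp-tv\|=t\langle p,v\rangle+o(t).$$
By (6) for $\mu=(1-t)\delta_x+t\delta_{x'}$, the left side is at most $\tau t\|R_g(x,x')\|+o(t)$. This proves (7), and the last assertion follows. □

All our descriptions will come from the next criterion.

**Lemma 4** *Let $g$ be a $Y$-valued $C^1$ mapping on a neighborhood of a ball $U$ centered at $\bar x$, and let $M>0$. Suppose that for each normal pair $(x,p)$ with $x\in U$ there are $\xi\in X$ and $y^*\in Y^*$ such that*
$$\|y^*\|\le M,\qquad\|\xi+Dg(x)^*y^*-p\|\le\tfrac12,$$
*and $\psi:=\langle\xi,\cdot\rangle+\langle y^*,g(\cdot)\rangle$ attains its maximum over $S\cap U$ at $x$. Let $\Gamma$ be the closed convex hull of $\{(x,g(x)):x\in S\cap U\}$. Then, for some $\tau>0$,*
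$$d(u,S)\le\tau\,d\big((u,g(u)),\Gamma\big)\quad\text{for all $u$ near }\bar x.\tag{8}$$
*Hence $g$ and the multifunction with graph $\Gamma$ form a description of $S$ at $\bar x$.*

*Proof.* Both sides of (8) are continuous in $u$, and the points having a nearest point in $S$ are dense in $X$ [7]. We may therefore assume that $u\notin S$ has a nearest point $x$. Take $(\xi,y^*)$ for $p=(u-x)/\|u-x\|$. If $u$ is close enough to $\bar x$, then
$$\psi(u)-\psi(x)\ge\tfrac12\|u-x\|-M\|R_g(x,u)\|\ge\tfrac14d(u,S).$$
The functional $(\xi,y^*)$ is at most $\psi(x)$ on $\Gamma$, and its norm is bounded independently of $u$. This gives (8). □

The hypothesis holds, in particular, if there is a bounded mapping $Q:S\cap U\to Y^*$ with
$$\langle p,x'-x\rangle\le\langle Q(x),R_g(x,x')\rangle\tag{9}$$
for all normal pairs $(x,p)$ with $x\in U$ and all $x'\in S\cap U$. One takes $y^*=-Q(x)$ and $\xi=p+Dg(x)^*Q(x)$.

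## 3 Solution sets in finite dimensional spaces

**Theorem 5** *Every infinite dimensional Banach space $Y$ contains a bounded closed convex set $C$ with the following property. For every $n$, every closed $S\subseteq\mathbb R^n$ and every $\bar x\in S$, these statements are equivalent.*

*(i). $S$ is uniformly subsmooth around $\bar x$.*

*(ii). $S$ has a description at $\bar x$ in some Banach space.*

*(iii). $S$ has a description at $\bar x$ in $Y$ with $F\equiv C$.*

We shall first construct a description in a Hilbert space and then transfer it to $Y$.

Say that a family $\mathcal U$ of real functions on $\mathbb R^n$ has *size at most* $\varepsilon$ if there are a Hilbert space $H$ and an $\varepsilon$-Lipschitz mapping $h:\mathbb R^n\to H$ such that every member of $\mathcal U$ has the form
$$a+\langle q,h(\cdot)\rangle,\qquad a\in\mathbb R,\quad\|q\|\le1.$$
We speak of *smooth size* when $h$ is also $C^1$. Affine functions of slope at most $\varepsilon$ form a family of size at most $\varepsilon$. A family of $m$ functions, each $\varepsilon$-Lipschitz, has size at most $\varepsilon\sqrt m$.

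For a ball $B=B(z,r)$ put $2B=B(z,2r)$. Its *cutoff* is a fixed $C^1$ function with values in $[0,1]$ which equals $1$ on $B$, vanishes outside $2B$, and is $2/r$-Lipschitz. A countable family of balls is *admissible* if no point lies in more than $33^n$ of the doubled balls. Set $\Lambda=15\cdot33^{n/2}$.

**Lemma 6** *(i). If $\mathcal U_1,\mathcal U_2$ have sizes at most $\varepsilon_1,\varepsilon_2$, then $\mathcal U_1\pm\mathcal U_2$ has size at most $\varepsilon_1+\varepsilon_2$.*

*(ii). Let $B_\nu=B(z_\nu,r_\nu)$ be an admissible family with cutoffs $\chi_\nu$. Suppose that each $\mathcal U_\nu$ has size at most $\varepsilon$, and that each $u\in\mathcal U_\nu$ satisfies $|u|\le\varepsilon r_\nu$ at some point of $B_\nu$. Then $\bigcup_\nu\chi_\nu\mathcal U_\nu$ has size at most $\Lambda\varepsilon$.*

*The same holds for smooth size, provided that the family of balls in (ii) is finite.*

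*Proof.* (i). With $t=\varepsilon_1/(\varepsilon_1+\varepsilon_2)$, use $h=(h_1/\sqrt t,\ h_2/\sqrt{1-t})$ and $q=(\sqrt t\,q_1,\ \pm\sqrt{1-t}\,q_2)$.

(ii). Normalize $h_\nu(z_\nu)=0$. If $u=a+\langle q,h_\nu\rangle\in\mathcal U_\nu$, then $|a|\le2\varepsilon r_\nu$. Therefore $\chi_\nu u=\langle\tilde q,\tilde h_\nu\rangle$ with $\|\tilde q\|\le1$, where
$$\tilde h_\nu=\sqrt2\,\chi_\nu\cdot(2\varepsilon r_\nu,h_\nu).$$
Since $\|h_\nu\|\le2\varepsilon r_\nu$ on $2B_\nu$, the mapping $\tilde h_\nu$ is $10\varepsilon$-Lipschitz. For any two points, at most $2\cdot33^n$ of these mappings are nonzero at one of them. Their orthogonal direct sum is thus $\Lambda\varepsilon$-Lipschitz. □

For $\zeta=(x,p)$ write $\ell_\zeta=\langle p,\cdot-x\rangle$. The next proof sorts points and scales by an approximate dimension, an idea familiar from quantitative stratification [5].

**Lemma 7** *For every $\varepsilon>0$ there is $\theta=\theta(n,\varepsilon)>0$ with the following property. Let $A\subset\mathbb R^n$ be bounded, and let $Z\subseteq A\times B(0,1)$ satisfy*
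$$\langle p,x'-x\rangle\le\theta\|x'-x\|\quad\text{for all }(x,p)\in Z,\ x'\in A.\tag{10}$$
*Then there is a family $(u_\zeta)_{\zeta\in Z}$ of size at most $\varepsilon$ such that, for each $\zeta=(x,p)\in Z$,*
$$u_\zeta(x)=0\qquad\text{and}\qquad\ell_\zeta+u_\zeta\le0\ \text{ on }A.\tag{11}$$

*Proof.* We add the hypothesis that all vectors $p$ occurring in $Z$ lie within $\theta$ of one $k$-dimensional subspace $L$, and argue by induction on $k$. For $k=n$ this is no restriction. For $k=0$, take $\theta=\varepsilon$ and $u_\zeta=-\ell_\zeta$.

Let $k\ge1$ and $\varepsilon<1$, and put $\lambda=\varepsilon/(4+10\Lambda)$. Let $\theta'\in(0,1)$ be given by the case $k-1$ with $\lambda$ in place of $\varepsilon$. We take $\theta\le\min\{\theta',\lambda\}$. It will be decreased twice, depending only on $n$, $\lambda$ and $\theta'$.

*Step 1: the scale below which the dimension drops.* Call a tuple $(y_1,p_1),\dots,(y_j,p_j)$ in $Z$ *spread* if
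$$d(p_i,\operatorname{span}\{p_1,\dots,p_{i-1}\})>\theta'\quad(i=1,\dots,j).$$
Suppose that no spread $k$-tuple has all its points $y_i$ in a set $D$. Taking a maximal spread tuple based in $D$, we see that all vectors $p$ based in $D$ lie within $\theta'$ of a $(k-1)$-dimensional subspace. The induction hypothesis then applies to $A\cap D$ and the pairs based in $D$.

We may therefore assume that spread $k$-tuples exist. Define the $1$-Lipschitz function
$$\rho(x)=\inf\big\{\max_i\|y_i-x\|:\ (y_i,p_i)_{i\le k}\text{ is spread}\big\}.$$

*Step 2: finitely many functions give (11) up to an error $2\lambda\rho(x)$.* Let a bar denote orthogonal projection onto $L$. The Gram determinant of a spread $k$-tuple exceeds $(\theta')^{2k}$. Hence, for $\theta$ small, the simplex $T=\operatorname{conv}\{0,\bar p_1,\dots,\bar p_k\}$ has $k$-volume at least $(\theta')^k/(2\,k!)$. As $T$ lies in the unit ball, it contains a ball of $L$ of some radius $\beta=\beta(n,\theta')>0$.

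Fix a $\lambda\beta$-net $\Xi$ of the unit ball of $L$ with $m\le(3/(\lambda\beta))^n$ points, and require $2\theta(3/(\lambda\beta))^{n/2}\le\lambda$. For $\xi\in\Xi$ put
$$w_\xi(y)=\inf_{x'\in A}\big[\langle\xi,y-x'\rangle+2\theta\|x'-y\|\big].$$
Then $w_\xi\le0$ on $A$, and $w_\xi-\langle\xi,\cdot\rangle$ is $2\theta$-Lipschitz.

Let $\zeta=(x,p)\in Z$ and $r>\rho(x)$, and choose a spread $k$-tuple based in $B(x,r)$. The set $(1-\lambda)\bar p+\lambda T$ contains a point $\xi\in\Xi$, and $\|\xi-p\|\le3\lambda$. By (10), for $x'\in A$,
$$\langle\bar p,x'-x\rangle\le2\theta\|x'-x\|,\qquad\langle\bar p_i,x'-x\rangle\le2\theta\|x'-y_i\|+r\le2\theta\|x'-x\|+2r.$$
Taking the convex combination that gives $\xi$, we obtain
$$\langle\xi,x'-x\rangle\le2\theta\|x'-x\|+2\lambda r.$$
That is, $w_\xi(x)\ge-2\lambda r$. Since $\Xi$ is finite, one $\xi=\xi(\zeta)$ serves for a sequence $r\downarrow\rho(x)$. The functions $u^0_\zeta=w_{\xi(\zeta)}-\ell_\zeta$ therefore satisfy
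$$\ell_\zeta+u^0_\zeta\le0\ \text{ on }A,\qquad|u^0_\zeta(x)|\le2\lambda\rho(x).\tag{12}$$
By Lemma 6(i), their family has size at most $2\theta\sqrt m+3\lambda\le4\lambda$.

*Step 3: removing the error on a Whitney cover.* Take a maximal disjoint family of balls $B(z_\nu,\rho(z_\nu)/20)$ with $\rho(z_\nu)>0$. Put $r_\nu=\rho(z_\nu)/4$ and $B_\nu=B(z_\nu,r_\nu)$. By maximality and the Lipschitz property of $\rho$, the $B_\nu$ cover $\{\rho>0\}$. If $x\in2B_\nu$, then $\rho(x)/6\le r_\nu\le\rho(x)/2$. A comparison of volumes shows that the family is admissible.

No spread $k$-tuple is based in $2B_\nu$. By Step 1 there is a family $(u^\nu_\zeta)$ of size at most $\lambda$, indexed by the pairs based in $2B_\nu$, which satisfies (11) on $A\cap2B_\nu$.

Let $\zeta=(x,p)\in Z$. If $\rho(x)=0$, put $u_\zeta=u^0_\zeta$. Otherwise choose $\nu$ with $x\in B_\nu$, and put
$$u_\zeta=u^0_\zeta+\chi_\nu(u^\nu_\zeta-u^0_\zeta).$$
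In both cases (11) holds. For fixed $\nu$, the differences $u^\nu_\zeta-u^0_\zeta$ have size at most $5\lambda$. By (12), each has absolute value at most $10\lambda r_\nu$ at its base point $x$. Lemma 6 now bounds the size of $(u_\zeta)$ by $4\lambda+10\Lambda\lambda=\varepsilon$. □

**Lemma 8** *Let $S\subseteq\mathbb R^n$ be uniformly subsmooth around $\bar x$. There are a Hilbert space $H$, a $2$-Lipschitz $C^1$ mapping $f:\mathbb R^n\to H$ with $f(\bar x)=0$, a ball $U$ centered at $\bar x$ of radius at most $1/16$, and $\tau>0$ such that*
$$d(u,S)\le\tau\,d\big(f(u),\overline{\operatorname{conv}}\,f(S\cap U)\big)\quad\text{for all $u$ near }\bar x.\tag{13}$$

*Proof.* Let (5) hold on $U_0=B(\bar x,r_0)$ with $r_0\le1$. Let $A=S\cap U_0$, and let $Z$ be the set of normal pairs based in $A$. For $i\ge1$ put $\varepsilon_i=4^{-i}/(4\Lambda^2)$, and choose $r_i>0$ with
$$r_i\le r_{i-1}/5,\qquad c\,\omega(4r_i)\le\theta(n,\varepsilon_i).$$
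Let $D_i$ be a maximal $r_i/2$-separated subset of $A$. The balls $B(z,r_i)$, $z\in D_i$, form a finite admissible family. For each $z\in D_i$, apply Lemma 7 with $\varepsilon_i$ to $A\cap B(z,2r_i)$ and the pairs based there.

Given $\zeta=(x,p)\in Z$, choose $z_i\in D_i$ with $\|x-z_i\|\le r_i/2$. Let $u^i_\zeta$ be the function just obtained for $z_i$, and let $\chi_i$ be the cutoff of $B(z_i,r_i)$. Then $\chi_i=1$ on $B(x,r_i/2)$ and $\chi_i=0$ outside $B(x,5r_i/2)$. In particular $\chi_i\chi_{i+1}=\chi_{i+1}$.

Convolve $u^i_\zeta$ with a smooth probability density supported in $B(0,r_{i+1})$, the same for all $\zeta$, and subtract $\varepsilon_ir_{i+1}$. The result $v^i_\zeta$ lies between $u^i_\zeta-2\varepsilon_ir_{i+1}$ and $u^i_\zeta$. Hence
$$\ell_\zeta+v^i_\zeta\le0\ \text{ on }A\cap B(z_i,2r_i),\qquad|v^i_\zeta(x)|\le2\varepsilon_ir_{i+1}.\tag{14}$$
For fixed $z_i$, these functions have smooth size at most $\varepsilon_i$.

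By Lemma 6(ii), the family $(\chi_iv^i_\zeta)_{\zeta\in Z}$ has smooth size at most $\Lambda\varepsilon_i$. Apply Lemma 6(ii) again, to this family and the balls of level $i+1$. It shows that $(\chi_{i+1}v^i_\zeta)_{\zeta\in Z}$ has smooth size at most $\Lambda^2\varepsilon_i$. Since $\chi_i-\chi_{i+1}$ vanishes at $x$, we can write
$$(\chi_i-\chi_{i+1})v^i_\zeta=\langle q^i_\zeta,h_i(\cdot)-h_i(x)\rangle,$$
where $\|q^i_\zeta\|\le1$, and $h_i$ is $C^1$, $2\Lambda^2\varepsilon_i$-Lipschitz and zero at $\bar x$.

In the orthogonal direct sum, put $h=(2^ih_i)_i$ and $q_\zeta=(2^{-i}q^i_\zeta)_i$. The series of derivatives converges uniformly, so $h$ is $C^1$ and $\frac12$-Lipschitz. Also $\|q_\zeta\|\le1$.

If $x'\in A$ and $0<\|x'-x\|\le r_1/2$, the numbers $(\chi_i-\chi_{i+1})(x')$ are nonnegative with sum $1$. By (14),
$$\ell_\zeta(x')+\langle q_\zeta,h(x')-h(x)\rangle=\sum_i(\chi_i-\chi_{i+1})(x')\,(\ell_\zeta+v^i_\zeta)(x')\le0.$$
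Thus Lemma 4 applies to $h$ on $U=B(\bar x,r_1/4)$, with $\xi=p$ and $y^*=q_\zeta$. It gives (13) for $f(u)=(u-\bar x,h(u))$. □

The following lemma is Mazur's classical construction.

**Lemma 9** *Let $\mathcal P_1,\mathcal P_2,\dots$ be properties of finite dimensional subspaces of a Banach space $Y$. Suppose that, for each $i$, every closed subspace of finite codimension contains a subspace with property $\mathcal P_i$. Then one can choose $E_i\subseteq Y$ with property $\mathcal P_i$ so that any functionals $y_i^*\in E_i^*$ with $\sum\|y_i^*\|<\infty$ have a common extension $y^*\in Y^*$ with $\|y^*\|\le4\sum\|y_i^*\|$.*

*Proof.* Given $E_1,\dots,E_{i-1}$, take finitely many unit functionals that norm their sum up to a factor $2$. Choose $E_i$ in the common kernel of these and all previously taken functionals. For any finite sum $y=\sum y_i$ with $y_i\in E_i$, the partial sums have norm at most $2\|y\|$. Hence $\|y_i\|\le4\|y\|$, and the Hahn–Banach theorem concludes the proof. □

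*Proof of Theorem 5.* Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 3. We construct $C$ and prove that (i) implies (iii).

By Dvoretzky's theorem [6], every infinite dimensional Banach space contains $2$-isomorphic copies of all Euclidean spaces $\ell_2^i$. Take subspaces $E_i$ as in Lemma 9, with $E_i$ $2$-isomorphic to $\ell_2^i$. Let $Y_0$ be the closed span of the even blocks $E_{2i}$.

*Step 1: the set $C$.* In the spirit of the universal convex set of [9], we place different compact sets over different points. Let $\mathcal K$ be the space of nonempty compact subsets of the unit ball of $Y_0$, with the Hausdorff distance $d_H$. It is separable. For each $i\ge1$, partition it into countably many cells of diameter at most $4^{-i}$, and let $P_i(K)$ be the cell containing $K$.

Assign to each level $i$ and each of its cells $P$ a unit vector $e_{i,P}$, using distinct odd blocks. Lemma 9 gives biorthogonal functionals $e^*_{i,P}$ of norm at most $4$ that vanish on $Y_0$. Put
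$$\sigma(K)=\sum_i2^{-i}e_{i,P_i(K)},\qquad\sigma^*(K)=\sum_i2^{-i}e^*_{i,P_i(K)},\qquad C=\overline{\operatorname{conv}}\bigcup_{K\in\mathcal K}\big(K+\sigma(K)\big).$$
If $i$ is the first level that separates $K$ from $K'$, then $d_H(K,K')\le8\cdot4^{-i}$. Consequently,
$$d_H(K,K')\le8\langle\sigma^*(K),\sigma(K)-\sigma(K')\rangle.$$

Let $y^*\in Y^*$ vanish on the odd blocks, with $\|y^*\|\le4$. By the last inequality, the functional $y^*+32\sigma^*(K)$ is bounded above on $C$ by
$$\max_Ky^*+32\langle\sigma^*(K),\sigma(K)\rangle.$$
Its norm is at most $132$, so
$$\langle y^*,y\rangle-\max_Ky^*\le132\,d(y+\sigma(K),C)\quad(y\in Y_0).\tag{15}$$

*Step 2: the mapping $g$.* This step adapts the factorization of compact Hilbert space operators in [4]. Let $f$ and $U$ be given by Lemma 8. The set $\{Df(x)v:x\in U,\ \|v\|\le1\}$ is compact. Choose finite dimensional subspaces $\{0\}=V_0\subseteq V_1\subseteq\cdots$ of $H$ such that this set lies within $4^{-i}$ of $V_i$ for $i\ge1$. Let $\pi_i$ be the orthogonal projection onto $V_i\ominus V_{i-1}$. On $U$ we have $f=\sum\pi_if$ and $\|\pi_iDf\|\le8\cdot4^{-i}$.

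Choose linear maps $J_i$ from $\pi_iH$ into distinct even blocks, with $\|v\|\le\|J_iv\|\le2\|v\|$. Put
$$\tilde f=\sum_i2^iJ_i\pi_if.$$
This mapping is $16$-Lipschitz on $U$ and $C^1$ in its interior. As $\tilde f(\bar x)=0$, the set $K=\tilde f(S\cap U)$ belongs to $\mathcal K$. Define $g=\tilde f+\sigma(K)$. Then $g(S\cap U)\subseteq C$.

Let $q\in H$ with $\|q\|\le1$. The functional $J_iv\mapsto2^{-i}\langle q,v\rangle$ has norm at most $2^{-i}$. By Lemma 9, these functionals have a common extension $y^*$ of norm at most $4$ that vanishes on the odd blocks. On $U$ we have $\langle y^*,\tilde f\rangle=\langle q,f\rangle$, so (15) gives
$$\langle q,f(u)\rangle-\max_{S\cap U}\langle q,f\rangle\le132\,d(g(u),C).$$
Taking the supremum over $q$ and using (13), we obtain $d(u,S)\le132\,\tau\,d(g(u),C)$ near $\bar x$. □

**Remark 10** *No finite dimensional $Y$ contains such a set $C$. Indeed, (iii) for $S=\{0\}\subset\mathbb R^n$ gives $\|x\|\le\tau\|g(x)-g(0)\|$ near $0$. Hence $Dg(0)$ is injective and $n\le\dim Y$.*

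## 4 Solution sets in infinite dimensional Hilbert spaces

In this section $X=\ell_2$. For a modulus $\omega$ put $\Omega(t)=\int_0^{|t|}\omega(r)\,dr$. By concavity,
$$\tfrac12|t|\,\omega(|t|)\le\Omega(t)\le|t|\,\omega(|t|),\qquad|\Omega'(t)-\Omega'(s)|\le2\omega(|t-s|).\tag{16}$$
Identify $X$ with $\mathbb R\times\mathbb R\times\ell_2$, fix a dense sequence $(s_j)$ in $[-1,1]$, and define
$$S_\omega=\{(t,z,w):\ w_j-z\le\Omega(t-s_j)\ \text{ for all }j\}.$$
This set has a description at $0$ in $\ell_\infty$, namely
$$g(t,z,w)=(\Omega(t-s_j))_j,\qquad F(t,z,w)=\{v:\ v_j\ge w_j-z\text{ for all }j\}.$$
Here $\tau=1$, since raising $z$ by the residual restores feasibility. By (7) and (16), its normal pairs near $0$ satisfy
$$\langle p,x'-x\rangle\le4\Omega(t'-t)\quad(x'\in S_\omega\text{ near }0),\tag{17}$$
where $t,t'$ are the first coordinates of $x,x'$. Thus $S_\omega$ is $\omega$-subsmooth around $0$.

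**Theorem 11** *(i). A closed set $S\subseteq\ell_2$ is uniformly subsmooth around $\bar x\in S$ if and only if it has a description at $\bar x$ in $L_1[0,1]$ with $Dg$ uniformly continuous near $\bar x$.*

*(ii). Let $Y$ be a UMD space containing an isomorphic copy of $\ell_2$, for instance $\ell_2$ or $L_p[0,1]$ with $1<p<\infty$. Let $\omega$ be a modulus. Every closed subset of $\ell_2$ that is $\omega$-subsmooth around a point has a description in $Y$ at that point if and only if*
$$\int_0^1\frac{\omega(r)}r\,dr<\infty.\tag{18}$$

*(iii). All the sets $S_\omega$ have descriptions at $0$ in a Banach space $Y$ if and only if $Y$ is not superreflexive. If $\omega(r)\ge1/\log\log(1/r)$ for small $r$, then $S_\omega$ has no description at $0$ in any superreflexive space.*

We use three published results.

**(B)** (Burkholder; see [10, Section 5.1].) If $Y$ is a UMD space, the truncated Hilbert transforms $\varphi\mapsto\int_{\eta<|r|<\delta}\varphi(\cdot+r)\,r^{-1}dr$ are bounded on $L_2(\mathbb R;Y)$, uniformly in $0<\eta<\delta$.

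**(P)** (Pisier [15].) If $Y$ is superreflexive, there are $\kappa\in[2,\infty)$ and $c>0$ such that every $Y$-valued dyadic martingale satisfies $\sum_k\mathbb E\|M_k-M_{k-1}\|^\kappa\le c\sup_k\mathbb E\|M_k\|^\kappa$.

**(J)** (James [11].) If $Y$ is not superreflexive, there are arbitrarily long finite sequences $(y_i)$ and $(y_k^*)$ in the unit balls of $Y$ and $Y^*$ such that $\langle y_k^*,y_i\rangle$ equals $1/2$ for $k\le i$ and $0$ for $k>i$.

The next two lemmas give the constructions and the obstruction, respectively.

**Lemma 12** *Let $\omega$ be a modulus. Suppose that $Y=L_1[0,1]$, or that $Y=\ell_2$ and (18) holds. Then there are $g:X\to Y$ with uniformly continuous derivative and a bounded mapping $Q:X\to Y^*$ such that*
$$\langle Q(x),R_g(x,x')\rangle\ge\omega(\|x'-x\|)\,\|x'-x\|\quad\text{whenever }\|x'-x\|\le1.$$

*Proof.* We first construct a curve $\gamma:\mathbb R\to V$, with bounded and uniformly continuous derivative, and a bounded mapping $q:\mathbb R\to V^*$. We require that
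$$k(s,t):=\langle q(s),R_\gamma(s,t)\rangle$$
be nonnegative everywhere and at least $\Omega(t-s)$ for $|t-s|\le1$.

In the first case take $V=L_1(\mathbb R)$ and
$$\gamma(0)=0,\qquad\gamma'(t)=\omega'(|\cdot-t|),\qquad q(s)=\tfrac12\operatorname{sign}(\cdot-s).$$
Then $\langle q(s),\gamma'(t)\rangle=\Omega'(t-s)$, so $k(s,t)=\Omega(t-s)$.

In the second case we use a lacunary helix, as in snowflake embeddings [1]. Let $V$ be complex $\ell_2$, viewed as a real Hilbert space. The numbers $c_j=\omega(2^{-j})^{1/2}$, $j\ge0$, are square summable by (18). Put
$$\gamma(t)=(c_j2^{-j}e^{\mathrm i2^jt})_j,\qquad q(s)=(-9c_je^{\mathrm i2^js})_j.$$
Then $k(s,t)=9\sum_jc_j^22^{-j}\big(1-\cos2^j(t-s)\big)$. If $0<r=|t-s|\le1$, the term with $1\le2^jr<2$ is at least $\frac94(1-\cos1)\,r\omega(r)\ge\Omega(r)$.

Now let $W_x=\sum_jx_j\mathcal N_j$, where the $\mathcal N_j$ are independent standard Gaussian variables under a probability $\mathbb P$. Define
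$$g(x)=\gamma(W_x),\qquad Q(x)=q(W_x).$$
We regard $g$ as taking values in $L_1(\mathbb P;V)\cong L_1[0,1]$ in the first case, and in $L_2(\mathbb P;V)\cong\ell_2$ in the second. In both cases $Q$ is a bounded mapping into the dual space.

Let $\varpi$ be the bounded modulus of continuity of $\gamma'$, and set $Dg(x)v=\gamma'(W_x)W_v$. With $r=\|x'-x\|$, Hölder's inequality bounds both $\|R_g(x,x')\|/r$ and $\|Dg(x')-Dg(x)\|$ by
$$3^{1/4}\,\|\varpi(r|\mathcal N_1|)\|_{L_4}.$$
This tends to $0$ with $r$, so $Dg$ is the derivative of $g$ and is uniformly continuous. Finally, for $r\le1$,
$$\langle Q(x),R_g(x,x')\rangle=\mathbb E\,k(W_x,W_{x'})\ge\mathbb P\big(\tfrac12\le|\mathcal N_1|\le1\big)\,\Omega(r/2).$$
As $\Omega(r/2)\ge r\omega(r)/8$, it remains to multiply $Q$ by a constant. □

**Lemma 13** *Suppose that $S_\omega$ has a description at $0$ in $Y$. Then there are $\delta>0$ and a $C^1$ curve $\gamma:[-2\delta,2\delta]\to Y$ such that, for all $|s|\le\delta$ and all finite positive measures $\nu$ on $[0,\delta]$,*
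$$\int\Omega\,d\nu\le\Big\|\int\big(\gamma(s+r)+\gamma(s-r)-2\gamma(s)\big)\,d\nu(r)\Big\|.\tag{19}$$

*Proof.* Put $h=\tau(g-Dg(0))$. Inequality (6) holds with $h$ in place of $g$ and with constant $1$. Choose $\delta<1/2$ so that $B(0,6\delta)\subseteq U$ and $h$ is $\frac18$-Lipschitz on this ball. Set $\gamma(t)=2h(t,0,0)$.

We may assume that $\nu$ has mass $1$. Let $\mu$ be the law of $s\pm r$, where $r$ has law $\nu$ and the sign is independent and symmetric. Fix $j$ with $|s_j|\le2\delta$, and let $e_j$ be the $j$th unit vector of $\ell_2$. The points
$$x_t=(t,\,0,\,\Omega(t-s_j)e_j),\qquad|t|\le2\delta,$$
belong to $S_\omega\cap B(0,6\delta)$. Their $\mu$-barycenter is $b=(s,0,m_je_j)$, where $m_j=\int\Omega(t-s_j)\,d\mu(t)$.

The function $w_j-z-\Omega(t-s_j)$ is $2$-Lipschitz and nonpositive on $S_\omega$. Let $I$ denote the right side of (19). We use (6), and then move $x_t$ and $b$ to the $t$-axis at a total cost of $m_j/4$. This gives
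$$\tfrac12\big(m_j-\Omega(s-s_j)\big)\le d(b,S_\omega)\le\Big\|\int h(x_t)\,d\mu(t)-h(b)\Big\|\le\tfrac12I+\tfrac14m_j.$$
Let $s_j\to s$ along a subsequence. Then $m_j\to\int\Omega\,d\nu$, and (19) follows. □

*Proof of Theorem 11.* If $S$ satisfies (5), Lemma 12 gives (9) on a small ball, with $cQ$ in place of $Q$. Together with Lemma 4 and Proposition 3, this proves (i) and the sufficiency of (18) in (ii).

*Necessity in (ii).* Apply Lemma 13 to $S_\omega$, with $d\nu=r^{-2}dr$ on $[\eta,\delta]$. Integration by parts gives, for all $|s|\le\delta$,
$$\int_\eta^\delta\frac{\Omega(r)}{r^2}\,dr\le4\max\|\gamma'\|+\Big\|\int_{\eta<|r|<\delta}\frac{\gamma'(s+r)}r\,dr\Big\|.$$
Extend $\gamma'$ by zero and take the $L_2$ norm over $s\in[-\delta,\delta]$. By (B), the left side stays bounded as $\eta\downarrow0$. In view of (16), this is (18).

*Part (iii), $Y$ superreflexive.* Suppose that $S_\omega$ has a description at $0$ in $Y$, and take $\gamma$ from Lemma 13. We use the martingale argument familiar from affine approximation of Lipschitz mappings (compare [3]).

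Let $(M_k)$ be the dyadic martingale of averages of $\gamma'$ on $[0,\delta]$. It is uniformly bounded. On a dyadic interval with midpoint $s$ and half-length $r=2^{-k}\delta$, inequality (19) for the unit mass at $r$ gives
$$\|M_k-M_{k-1}\|=\frac{\|\gamma(s+r)+\gamma(s-r)-2\gamma(s)\|}{2r}\ge\frac{\omega(r)}4.$$
By (P), $\sum_k\omega(2^{-k}\delta)^\kappa<\infty$ for some finite $\kappa$. This is impossible if $\omega(r)\ge1/\log\log(1/r)$ for small $r$.

*Part (iii), $Y$ not superreflexive.* No closed subspace of finite codimension is superreflexive either. Given such a subspace and an integer $N$, take $y_i,y_k^*$ from (J), indexed by $|i|,|k|\le N+2$. Let $\varphi$ be the piecewise affine curve with $\varphi(i/N)=y_i$. For $s\in[-1,1]$ put $q(s)=y_k^*+y_{k+2}^*$, where $k=\lfloor Ns\rfloor$. Then, for $s,t\in[-1,1]$, the quantity
$$\operatorname{sign}(t-s)\,\langle q(s),\varphi(t)-\varphi(s)\rangle$$
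is nonnegative, and equals $1/2$ when $|t-s|\ge2/N$.

Given $\omega$, choose increasing integers $N_l$ with $\omega(2/N_l)\le4^{-l}$. By Lemma 9, we can place the corresponding pairs $(\varphi_l,q_l)$ in blocks $E_l$. Define $\gamma$ by $\gamma(0)=0$ and $\gamma'=\sum_{l\ge1}2^{-l}\varphi_l$. Let $\hat q(s)$ be a common extension of the functionals $2^{-l}q_l(s)|_{E_l}$, of norm at most $8$.

For $t\ne s$, let $l$ be the least index with $2/N_l\le|t-s|$. Then $\omega(|t-s|)\le4^{1-l}$, so
$$\operatorname{sign}(t-s)\,\langle\hat q(s),\gamma'(t)-\gamma'(s)\rangle\ge\tfrac12\,4^{-l}\ge\tfrac18\,\omega(|t-s|).$$
Integration gives $\langle\hat q(s),R_\gamma(s,t)\rangle\ge\Omega(t-s)/8$. By (17), condition (9) holds for $S_\omega$ with $g(t,z,w)=\gamma(t)$ and $Q(t,z,w)=32\hat q(t)$. Lemma 4 yields the required description. □

**Remark 14** *In Lemma 12 the mapping $g$ depends only on $\omega$. Theorem 5 cannot be proved in that way. Suppose that one mapping $g$ into a UMD space, with one $\tau$ and one $U$, served at the origin for all the planar sets $\{(t,y):y\le\Omega(t-s)\}$, $|s|\le1$. The proof of Lemma 13 would again give (19), and hence (18).*

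We do not determine all Banach spaces that serve for every uniformly subsmooth subset of $\ell_2$. For superreflexive range spaces, however, Theorems 5 and 11(iii) give the following dichotomy.

**Corollary 15** *Let $X$ be a separable Hilbert space and $Y$ an infinite dimensional superreflexive space. Every closed subset of $X$ that is uniformly subsmooth around a point has a description in $Y$ at that point if and only if $X$ is finite dimensional.*
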